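# Sharp mode counts for linear mixed models with binary and other nonadditive phenotypes

Claude

*Autonomous unpublished manuscript*

## Abstract

Guan and Levy (2024) argued that the linear mixed model (LMM) likelihood is asymptotically unimodal, and suggested that normality might be relaxed to two finite moments so as to cover binary phenotypes. We determine how far this can be done. We consider heritable phenotypes that are functions of a Gaussian genetic value and independent noise, and kinship matrices with unit diagonal, eigenvalues bounded above and at least $\lambda>0$, and information linear in the sample size. Two moments suffice if the phenotype is additive. If it is not, and a binary phenotype never is, the number of modes that can persist in large samples is unbounded as $\lambda\to0$. For a nonadditive phenotype with narrow-sense heritability $\alpha$ and $\lambda$ close to 1, exactly when $\alpha$ is at most the smallest node of the $k$-point Gauss–Legendre rule on $[0,1]$ can $k+1$ modes persist. Pedigrees without inbreeding attain this count. As the broad-sense heritability tends to zero, as it does for rare diseases, the largest count is asymptotic to $j_0/(2\sqrt{\alpha\lambda})$, where $j_0=2.4048\ldots$ is the first zero of the Bessel function $J_0$. The results hold for both ML and REML.

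## 1 Introduction

Association studies use the LMM to adjust for relatedness, and often apply it to disease status coded as 0 and 1 (Pirinen et al., 2013). After an eigendecomposition of the kinship matrix, the fit is an optimization in one variable. Guan and Levy (2024) introduced the ascent algorithm IDUL† for this problem, and based its exactness on asymptotic unimodality for normal phenotypes. Their Discussion raises the possibility that finite first and second moments are enough, and names binary phenotypes as an example.

One line of earlier work concerns a fixed dataset. Multimodal LMM likelihoods were exhibited by Welham and Thompson (2009), Gross et al. (2012), and Henn and Hodges (2014), and Lavine et al. (2015) gave a global search method. Gross et al. (2012) and Grządziel (2016) bounded the number of stationary points by a linear function of the number of distinct eigenvalues. These bounds can grow with the sample size, and do not tell us which modes survive in large samples.

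A second line concerns large samples. Dicker and Erdogdu (2017) proved concentration of the estimates for sub-Gaussian effects. Jiang et al. (2016) and Steinsaltz et al. (2018) studied heritability estimates under misspecification. Closest in spirit is Drton (2008), who showed that the Behrens–Fisher likelihood is asymptotically unimodal under the model but can remain bimodal outside it. We know of no earlier sharp count of persistent modes for the LMM.

In this paper we show that the suggested extension holds for additive phenotypes and fails for every other phenotype in our class. We construct families whose likelihood has maxima and minima near prescribed points. We then prove matching upper bounds in two regimes: distant relatedness and low heritability.

## 2 Results

### 2.1 The model and the phenotype

Let $K$ be an $n\times n$ correlation matrix (twice the kinship), and let
$$y_i=(X\beta)_i+g(u_i,e_i),\qquad u\sim \mathrm{MVN}_n(0,K).$$
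The $e_i$ are i.i.d. and independent of $u$, and $g(u_i,e_i)$ has mean 0 and variance 1. Expanding $E[g\mid u_i]$ in Hermite polynomials gives
$$\Sigma_{ij}:=\operatorname{Cov}(y_i,y_j)=\psi(K_{ij})\quad(i\ne j),\qquad \psi(x)=\sum_{l\ge1}\psi_lx^l,\quad\psi_l\ge0.$$
The narrow-sense and broad-sense heritabilities on the observed scale are $\alpha=\psi_1$ and $\rho=\psi(1)$. **Throughout, we assume $0<\alpha\le\rho<1$.** The phenotype is *additive* if $\alpha=\rho$, that is, if $E[g\mid u_i]$ is linear in $u_i$. A bounded function cannot be linear with nonzero slope, so a binary phenotype is never additive.

In the liability threshold model, a person is affected if $\sqrt a\,u_i+\sqrt{1-a}\,e_i>z$, where $e_i$ is standard normal and $0<a<1$. With prevalence $p$ and normal density $\phi$, we have $\alpha=a\phi(z)^2/\{p(1-p)\}$ (Dempster and Lerner, 1950).

We fit the usual LMM. Write its variance ratio as $\eta=h/(1-h)$, and put $C_h=(1-h)I+hK$. Up to a constant, the profile log-likelihood is
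$$f(h)=-\tfrac12\log|C_h|-\tfrac n2\log R_n(h),$$
where $R_n(h)$ is the generalized least squares residual sum of squares. For REML, replace $n$ by $n-\operatorname{rank}X$ and subtract $\frac12\log|X^tC_h^{-1}X|$. A *mode* is a local maximum on $[0,1]$, endpoints included.

### 2.2 Persistent modes

Fix $\lambda\in(0,1)$. A sequence of designs is *regular at level $\lambda$* if $X$ is nonrandom with a fixed number of linearly independent columns and, for some $\Lambda<\infty$,
$$\lambda I\preceq K_n\preceq\Lambda I,\qquad \liminf_n \operatorname{tr}(K_n-I)^2/n>0 .$$
Independent copies of one family with matrix $K\succeq\lambda I$, $K\neq I$, are an example.

For a given phenotype, let $M(\lambda)$ be the supremum of those $m$ for which some regular design at level $\lambda$ has $\limsup_n\Pr(f\text{ has at least }m\text{ modes})>0$. The suggested extension asserts $M(\lambda)=1$. This is true if the phenotype is additive, and also if $\alpha\lambda>1/2$ (Theorem 2).

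### 2.3 Modes at prescribed places

Let $x_k$ be the smallest node of the $k$-point Gauss–Legendre rule on $[0,1]$. These numbers decrease to zero from $x_1=1/2$.

For a nonadditive phenotype, choose any $2k$ points in $(\alpha/x_k,1)$. There is a pedigree without inbreeding such that, in a large sample of copies, $f$ has alternating maxima and minima arbitrarily near these points (Theorem 4, with $b$ small). With general kinship matrices, every nonadditive phenotype has $M(\lambda)\to\infty$ as $\lambda\to0$. IDUL† can stop at a mode whose log-likelihood is lower than the maximum by an amount of order $n$ (Corollary 5).

### 2.4 The exact count for distant relatives

When $\lambda$ is near 1, all pairwise relationships are small. For a nonadditive phenotype and all such $\lambda$,
$$M(\lambda)=1+\#\{k\ge1:x_k\ge\alpha\}$$
(Theorem 7). The count does not depend on the size of the nonadditive component.

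| $\alpha$ (endpoints rounded) | $M(\lambda)$ |
|---|---|
| above 0.5 | 1 |
| 0.2113 to 0.5 | 2 |
| 0.1127 to 0.2113 | 3 |
| 0.0694 to 0.1127 | 4 |
| 0.0469 to 0.0694 | 5 |
| 0.0338 to 0.0469 | 6 |

A disease with prevalence 1% and liability heritability 0.5 has $\alpha\approx0.036$. The largest count among distant relatives is therefore six.

### 2.5 Rare diseases

For nonadditive phenotypes with $\rho\to0$, we have $M(\lambda)\sim j_0/(2\sqrt{\alpha\lambda})$ uniformly in $\lambda$ (Theorem 8). For the threshold model with $a$ fixed and $p\to0$, this becomes
$$M(\lambda)\sim\frac{j_0}{\sqrt{8a\lambda\,p\log(1/p)}} .$$

### 2.6 A simple example

Two modes can arise without delicate tuning. Take $z=3$ (prevalence 0.135%) and $a=0.9$. Let a sampling unit consist of 10,000 people with pairwise relationship 0.01, together with ten unrelated pairs of identical twins. As the number of units grows, with probability tending to one $f$ has a mode in $(0,0.05)$ and another in $(0.25,0.5)$ (Appendix 5.9).

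## 3 Discussion

Moments are not the obstacle to extending unimodality. A nonadditive phenotype has a covariance that is nonlinear in kinship, so different parts of the spectrum favor different values of $h$. Quantile normalization does not help a binary phenotype. If ties are preserved it is an affine map, which changes $f$ by a constant when $X$ contains an intercept.

Our counts are worst cases over designs. The extremal families are large, their modes may be shallow, and we give no sample size at which the modes appear. We do not treat ascertained samples. The upper bounds are sharp in the two stated regimes, and we do not determine $M(\lambda)$ for every phenotype and every $\lambda$.

Two devices in the proofs are borrowed. Lemma 3 is a generalized Gauss rule (Karlin and Studden, 1966), which we obtain by Stieltjes' electrostatic method (Szegő, 1975, §6.7). The test function for Theorem 8 comes from the first Dirichlet eigenfunction of a disc, as do Bessel test functions in sphere packing bounds (Cohn and Elkies, 2003).

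## 4 Methods

All proofs are in the Appendices. Zeros are counted with multiplicity.

### 4.1 The limiting likelihood

Let $K_n$ have eigenvalues $d_j$ and orthonormal eigenvectors $q_j$, and put $w_j=q_j^t\Sigma q_j$. Define the probability measures $\mu_n=\frac1n\sum_j\delta_{d_j}$ and $\nu_n=\frac1n\sum_jw_j\delta_{d_j}$. Every subsequence of a regular design has a further subsequence on which they converge weakly, say to $\mu$ and $\nu$. Then $\mu$ has mean 1 and is not a point mass. Put
$$F(h)=-\int\log(1-h+hd)\,d\mu-\log\int\frac{d\nu}{1-h+hd},\qquad \sigma=1-\psi(1-\lambda). \tag{1}$$
Note that $\sigma\ge\lambda$ and $\sigma\ge1-\rho$.

**Proposition 1.** *Along such a subsequence, for ML and for REML, $2f'/n\to F'$ in probability, uniformly on a complex neighborhood of $[0,1]$. Moreover,*
$$\nu\ge\{\sigma+\alpha(d-\lambda)\}\,\mu. \tag{2}$$
*If singular $K_n$ are allowed, the convergence holds near $[0,\bar h]$ for each $\bar h<1$.*

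**Theorem 2.** *If $\alpha=\rho$ or $\alpha\lambda>1/2$, then $M(\lambda)=1$.*

### 4.2 Constructing modes

**Lemma 3.** *Given $0<r_1\le\dots\le r_{2k}$, there are $0<\kappa_1<\dots<\kappa_k$ and $c_j>0$ such that*
$$W(r):=1-\sum_{j=1}^k\frac{c_jr}{(r+\kappa_j)^2}=\frac{\prod_{i=1}^{2k}(r-r_i)}{\prod_{j=1}^k(r+\kappa_j)^2}, \tag{3}$$
$$\frac{x_k}{1-x_k}\,r_1\le\kappa_1\le\frac{x_k}{1-x_k}\,r_{2k}. \tag{4}$$

**Theorem 4.** *Let $\alpha<\rho$, $0<b<1$, $0<\lambda<1-b$ and $\varepsilon>0$. Suppose that $0<h_1<\dots<h_{2k}<1$ and*
$$\frac{h_1}{1-bh_1}>\frac{\alpha}{x_k\{1-\psi(b)\}}. \tag{5}$$
*There is a finite correlation matrix $K\succeq\lambda I$ such that, for independent copies of $K$, the following holds with probability tending to one. The likelihood has a local maximum within $\varepsilon$ of each of $h_1,h_3,\dots,h_{2k-1}$, a local minimum within $\varepsilon$ of each of $h_2,h_4,\dots,h_{2k}$, and a further mode to the right of these.*

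*If $b=2\cdot4^{-j}$ for an integer $j\ge2$, then $K$ can be the relationship matrix of a sample from a pedigree without inbreeding.*

Points satisfying (5) exist exactly when
$$\frac{\alpha(1-b)}{1-\psi(b)}<x_k. \tag{6}$$
Since $\psi(b)<b$, condition (6) holds for every $b$ if $\alpha\le x_k$. Since $\psi(b)\le\rho<1$, it holds for any given $k$ if $b$ is near 1.

**Corollary 5.** *For every nonadditive phenotype there are a regular design, an interval of starting values and $c>0$ such that, with probability tending to one, IDUL† started in that interval returns a log-likelihood at least $cn$ below the maximum. If $\alpha\le1/2$, the design can consist of pedigrees without inbreeding.*

### 4.3 Counting modes

Change variables by
$$1+r=\frac{\sigma h}{\alpha(1-h+\lambda h)}\in[0,U],\qquad U=\frac{\sigma}{\alpha\lambda},\qquad \xi=\frac{\alpha(d-\lambda)}{\sigma+\alpha(d-\lambda)}\in[0,1).$$
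By (2), $\nu/\{\sigma+\alpha(d-\lambda)\}=\mu+v$ for a positive measure $v$ of mass $|v|\le1/\sigma-1$. Regard $\mu$ and $v$ as measures in $\xi$. Up to a constant,
$$F=-\int\log(1+r\xi)\,d\mu-\log Z(r),\qquad Z(r)=\int\frac{d(\mu+v)}{1+r\xi}.$$
With $\bar\xi=\int\xi\,d\mu$, put $G(r)=(1+r\bar\xi)^2Z(r)\,dF/dr$. On $[-1,U-1]$ it has the same zeros and signs as the limiting score.

**Lemma 6.** *(a) Let $\sigma>1/2$ and $k\ge1$. Suppose that, along the subsequence, $f$ has at least $k+1$ modes with probability bounded away from zero. Then $G$ has at least $2k-1$ zeros in $[2\sigma-1,U-1]$. If also $G(0)>0$, it has at least $2k$ zeros in $(0,U-1]$.*

*(b) Consider any sequence of phenotypes, levels and limits $(\mu,\nu)$ with $\sigma\to1$. Write $r=\zeta^2-1$. Along a subsequence, there are numbers $D>0$ such that $|G|/D\le C|\zeta|^{10}$ on $\operatorname{Re}\zeta>1/2$, with $C$ an absolute constant, and $G/D$ converges locally uniformly there to*
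$$G_\infty(r)=\gamma-\int\frac{r}{(1+r\xi)^2}\,d\chi_1-\int\frac{r(2+r\xi)}{(1+r\xi)^2}\,d\chi_2. \tag{7}$$
*Here $\gamma$ is real, $\chi_1,\chi_2$ are positive measures on $[0,1]$, and $|\gamma|+|\chi_1|+|\chi_2|=1$.*

**Theorem 7.** *For each nonadditive phenotype there is $\lambda_0<1$ such that $M(\lambda)=1+\#\{k\ge1:x_k\ge\alpha\}$ for all $\lambda\in[\lambda_0,1)$. Pedigrees without inbreeding attain this number.*

**Theorem 8.** *Along any sequence of nonadditive phenotypes with $\rho\to0$, and any levels $\lambda\in(0,1)$,*
$$2\sqrt{\alpha\lambda}\,M(\lambda)\to j_0 .$$

## 5 Appendices

### 5.1 Proof of Proposition 1

Write $\circ$ for the entrywise product. Comparing entries gives
$$\Sigma=(1-\rho)I+\sum_l\psi_lK^{\circ l}=\sigma I+\sum_l\psi_l(K-\lambda I)^{\circ l}.$$
By the Schur product theorem, the second expression gives $\Sigma\succeq\sigma I+\alpha(K-\lambda I)$, which proves (2). Entrywise multiplication by a correlation matrix does not increase the operator norm, so the first expression gives $\|\Sigma\|\le\Lambda$.

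We may take $\beta=0$ and $X^tX=I$. We claim that, for real symmetric $A_n$ of bounded norm,
$$n^{-1}E\,|y^tA_ny-E\,y^tA_ny|\to0. \tag{8}$$
First let $g$ be bounded, and Lipschitz in $u_i$ uniformly in $e_i$. Resampling $e_i$ changes the quadratic form by $O(|(A_ny)_i|+1)$. By the Efron–Stein inequality, its conditional variance given $u$ is $O(n)$. Its conditional mean has gradient of norm $O(\sqrt n)$ in $u$, so it has variance $O(n)$ by the Gaussian Poincaré inequality. This proves (8) for such $g$.

These functions are dense in $L^2$. Replacing $g$ by $\tilde g$ changes the quadratic form by at most $n\|A_n\|\,\|g-\tilde g\|_2(\|g\|_2+\|\tilde g\|_2)$ in $L^1$. Hence (8) holds in general.

On a small complex neighborhood of $[0,1]$, the numbers $(1-h+hd)^{-1}$ with $d\in[\lambda,\Lambda]$ are bounded and have real parts bounded below by a positive constant. Thus $C_h^{-1}$ and $(X^tC_h^{-1}X)^{-1}$ have bounded norms there. In
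$$R_n=y^tC_h^{-1}y-y^tC_h^{-1}X(X^tC_h^{-1}X)^{-1}X^tC_h^{-1}y,$$
the last term has expected modulus $O(1)$, because $\|\Sigma\|\le\Lambda$.

By (8), $R_n/n\to\int(1-h+hd)^{-1}d\nu$ in $L^1$, pointwise in $h$ and boundedly. Cauchy's formula makes this convergence uniform in probability on a smaller neighborhood, together with derivatives. The limit has no zeros there. The term $n^{-1}\log|C_h|$ converges by the definition of $\mu$, and the additional REML determinant has derivative $O(1)$. The same argument applies near $[0,\bar h]$ when $\lambda=0$. □

### 5.2 Proof of Theorem 2

It suffices to show that, for each subsequential limit, $F''<0$ at every zero of $F'$ in $[0,1]$. By Proposition 1 and compactness, the same then holds for $f$ with probability tending to one. In that case $f$ has no interior minimum, so it has one mode.

If $\alpha=\rho$, then $\nu=\{1+\alpha(d-1)\}\mu$. Differentiating (1) gives
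$$F'(h)\int\frac{d\nu}{1-h+hd}=(\alpha-h)\operatorname{Var}_\mu\!\left(\frac{d-1}{1-h+hd}\right).$$
The variance is positive, which settles this case.

In general, use the variables of Section 4.3. Let $B=\xi/(1+r\xi)$, and let $\nu_r$ be the probability measure $(\mu+v)/\{(1+r\xi)Z\}$. Then $dF/dr=E_{\nu_r}B-E_\mu B$. At a stationary point, a second differentiation gives
$$d^2F/dr^2=\operatorname{Var}_\mu B-2\operatorname{Var}_{\nu_r}B .$$
This is a population form of Equation (31) of Guan and Levy (2024). For $r\ge-1$ we have $Z\le1/\sigma$ and $1+r\xi\le\max(1,1+r)$. Hence $\nu_r\ge\sigma\mu/\max(1,1+r)$, and at a stationary point
$$\frac{d^2F}{dr^2}\le\left\{1-\frac{2\sigma}{\max(1,1+r)}\right\}\operatorname{Var}_\mu B. \tag{9}$$
If $\alpha\lambda>1/2$, both $\sigma$ and $\sigma/U=\alpha\lambda$ exceed $1/2$. The right side is then negative throughout the range of $r$. □

### 5.3 Proof of Lemma 3

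Take $W$ to be the product in (3). The residue of $W(r)/r$ at $-\kappa_j$ vanishes exactly when
$$\sum_i\frac1{\kappa_j+r_i}=\frac1{\kappa_j}+2\sum_{l\ne j}\frac1{\kappa_j-\kappa_l}.$$
Equivalently,
$$\sum_i\frac{\kappa_j-r_i}{\kappa_j+r_i}=2\sum_{l\ne j}\frac{\kappa_j+\kappa_l}{\kappa_j-\kappa_l}. \tag{10}$$
With $s_j=\log\kappa_j$, these are the stationarity equations of
$$2\sum_{j<l}\log\sinh\frac{s_l-s_j}2-\sum_{i,j}\log\cosh\frac{s_j-\log r_i}2\qquad(s_1<\dots<s_k).$$
This function is at most a constant minus $\sum_j|s_j|$, and tends to $-\infty$ when two points collide. It therefore has a maximizer, which solves (10).

For this solution, $W/r=c_0/r-\sum_jc_j/(r+\kappa_j)^2$, where
$$c_j=\frac{\prod_i(\kappa_j+r_i)}{\kappa_j\prod_{l\ne j}(\kappa_j-\kappa_l)^2}>0.$$
Letting $r\to\infty$ gives $c_0=1$. This proves (3).

Next, suppose that $r_i\le r_i'$ for all $i$, with ordered solutions $\kappa$ and $\kappa'$. We claim that $\kappa_j\le\kappa_j'$ for all $j$. Otherwise, choose $j$ maximizing $\kappa_j/\kappa_j'>1$. The left side of (10) is strictly larger for the unprimed system. Also $\kappa_j/\kappa_l\ge\kappa_j'/\kappa_l'$, and these two ratios lie on the same side of 1. As $(x+1)/(x-1)$ decreases on each side of 1, the right side of (10) is no larger for the unprimed system. This is a contradiction.

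Finally, let all $r_i$ equal $R$. Apply the $k$-point Gauss–Legendre rule, with nodes $x_{k,j}$, to
$$\frac1r=\int_0^1\frac{R\,dx}{\{R+(r-R)(1-x)\}^2}.$$
The first $2k$ Taylor coefficients of the integrand at $r=R$ are polynomials in $x$ of degree less than $2k$. The quadrature error therefore vanishes to order $2k$ at $R$. Multiplied by $r$, it has the form of the sum in (3), with $\kappa_j=Rx_{k,j}/(1-x_{k,j})$. Its numerator is monic of degree $2k$, so it equals $(r-R)^{2k}$. These $\kappa_j$ thus solve (10). Comparison with $R=r_1$ and $R=r_{2k}$ gives (4). □

### 5.4 Proof of Theorem 4

Put $\omega=1-\psi(b)$, $t_0=\alpha/\omega$ and $t=h/(1-bh)$. Then $C_h$ is proportional to $I+t\{K-(1-b)I\}$. Fix a compact interval in $(0,1/(1-b))$ whose interior contains the images $t_i$ of the $h_i$. All limits below are uniform in $t$ on this interval.

For a correlation matrix $A$ with eigenvalues $1-b+\delta_j$ and phenotype variances $w_j$ along its eigenvectors, define
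$$S_A(t)=\sum_j\frac{\delta_j(w_j/\omega-1-t\delta_j)}{(1+t\delta_j)^2}.$$
This function is additive over direct sums. We use two kinds of block. Each has smallest eigenvalue at least $1-b-\theta$, where $\theta>0$ can be taken small enough that this exceeds $\lambda$.

*Grid blocks.* Arrange people in $L$ rows and $m$ columns. Give relationship $b$ within a row, $\theta$ within a column, and 0 otherwise. The eigenspaces are as follows.

| Space | Dimension | $\delta$ | $w$ |
|---|---|---|---|
| Interactions | $(L-1)(m-1)$ | $-\theta$ | $\omega-\psi(\theta)$ |
| Column contrasts | $m-1$ | $(L-1)\theta$ | $\omega+(L-1)\psi(\theta)$ |
| Constant on rows | $L$ | $mb+O(1)$ | $O(m)$ |

The last space contributes $O(1)$ as $m\to\infty$. Hence
$$\frac{S_A}{m}\to\theta\left\{\frac{\psi(\theta)}\omega-t\theta\right\}\left[\frac{L-1}{(1-t\theta)^2}+\frac{(L-1)^2}{\{1+t(L-1)\theta\}^2}\right].$$
Now let $\theta\to0$ with $L\theta\to1/s$, for any $s>0$. The limit is $(t_0-t)/(t+s)^2$. In terms of $r=t/t_0-1$, this is a positive multiple of $-r/(r+\kappa)^2$, where $\kappa=1+s/t_0$ is an arbitrary number greater than 1.

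*Square blocks.* Take a $2\times2$ array of cells with $m$ people in each. Give relationship $b+\theta$ within a cell, $b/2$ between different cells in the same row or column, and 0 otherwise. Let $\theta=\Gamma/m^2$ and $m\to\infty$.

The $4(m-1)$ contrasts within cells have $\delta=-\theta$ and $w=\omega+O(\theta)$, so their total contribution tends to zero. The grand mean, row contrast and column contrast have $\delta\asymp m$ and $w=O(m)$. Their limiting contribution is bounded independently of $\Gamma$. The interaction contrast has
$$\delta=(m-1)\theta,\qquad w=1+(m-1)\psi(b+\theta)-2m\psi(b/2).$$
Its contribution tends to $\Gamma\Delta/\omega$, where
$$\Delta=\psi(b)-2\psi(b/2)=\sum_{l\ge2}\psi_lb^l(1-2^{1-l})>0.$$
This is the only place where nonadditivity is used. Letting $\Gamma\to\infty$ shows that $S_A/\Gamma$ can approximate the positive constant $\Delta/\omega$.

*Assembly.* Apply Lemma 3 to $r_i=t_i/t_0-1$. By (5), $r_1>(1-x_k)/x_k$, so $\kappa_1>1$ by (4). Thus $W$ is a positive combination of the functions just obtained. Approximating the coefficients by rationals, we find a direct sum $A$ of blocks for which a positive multiple of $S_A$ is arbitrarily close to $W(t/t_0-1)$.

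Let $K$ consist of $N_1$ copies of $A$ and one group of $N_2$ people with pairwise relationship $b$. Let $N$ be its size. For independent copies of $K$,
$$N\frac{dF}{dt}=\frac{\sum_jw_j\delta_j(1+t\delta_j)^{-2}}{N^{-1}\sum_jw_j(1+t\delta_j)^{-1}}-\sum_j\frac{\delta_j}{1+t\delta_j}.$$
The added group has $N_2-1$ directions with $(\delta,w)=(0,\omega)$, and one with $(\delta,w)=(N_2b,\omega+N_2\psi(b))$. As $N_2\to\infty$, the denominator tends to $\omega$, and
$$N\frac{dF}{dt}\to N_1S_A(t)+\frac{\psi(b)}{\omega bt^2}-\frac1t .$$
Take $N_1$ large and then $N_2$ large. A positive multiple of $dF/dt$ is then arbitrarily close to $W(t/t_0-1)$.

The function $W$ changes sign at each $r_i$, and is positive before $r_1$ and after $r_{2k}$. Proposition 1 transfers the signs on both sides of each $h_i$ to $f'$. This gives the stated extrema. The final positive sign gives a further mode, possibly at $h=1$.

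*Pedigrees.* Let $b=2\cdot4^{-j}$. We may restrict $\theta$ to values $4^{-i}$, by taking $m$ and $\Gamma$ to be powers of 4 in the square blocks. Give each sampled person a founder couple $j$ generations back on the paternal side, and a founder $i$ generations back on the maternal side. All other ancestors belong to that person alone.

A shared paternal founder contributes $b/2$ to a relationship, and a shared maternal founder contributes $\theta$. In a grid block, each row shares a couple and each column shares a maternal founder. In a square block, each row shares the male of the couple, each column shares the female, and each cell shares a maternal founder. The added group shares one couple. No ancestor occurs twice in any person's ancestry, so nobody is inbred. □

### 5.5 Proof of Corollary 5

Use the preceding construction with $k=1$ and $b$ satisfying (6). Fix $\bar t\in(t_1,1/(1-b))$. If $t_2$ is close enough to $t_1$, then $\int_{t_1}^{\bar t}W(t/t_0-1)\,dt>0$. We can therefore arrange that $F$ has a strict interior local maximum, at $\eta_*$ say, lower than its value at $\bar t$. Choose a compact interval $J$ around $\eta_*$ on which $\eta_*$ is the unique maximizer.

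By Lemma 2 of Guan and Levy (2024), IDUL† proposes $\eta+2\eta^2(df/d\eta)/(nV)$, where $V$ is the empirical variance of the numbers $(1+\eta d_j)^{-1}$. It halves the step until the likelihood increases. For our design, $V$ is a fixed positive continuous function on $J$. By Proposition 1, the proposal map converges uniformly on $J$ to a continuous map that fixes $\eta_*$.

For small $\epsilon>0$, the limiting map sends $J'=\{\eta\in J:F(\eta)\ge F(\eta_*)-2\epsilon\}$ into the interior of $J$. Start in $J$ where $F>F(\eta_*)-\epsilon$. With probability tending to one, all proposals from $J'$ and their halvings lie in $J$. Accepted steps increase $f$, so they remain in $J'$. The final value of $2f/n$ thus falls short of its value at $\bar t$ by a fixed positive amount. □

### 5.6 Proof of Lemma 6

(a) By (9), every stationary point of $F$ with $r<2\sigma-1$ is a nondegenerate maximum. In particular, $G$ is not identically zero. By Proposition 1, for each $\epsilon>0$, all interior minima of $f$ lie in $r>2\sigma-1-\epsilon$ with probability tending to one.

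If $f$ has $k+1$ modes, there are at least $2k-1$ stationary points from its first interior minimum to its last. If $G(0)>0$, there is another between $r=0$ and the first minimum. By Rouché's theorem, with probability tending to one $f'$ has no more zeros than $F'$ on a given closed interval. Taking $\epsilon$ small proves (a).

(b) Put $Y=(\xi-\bar\xi)/(1+r\xi)$ and $\bar Y=\int Y\,d\mu$. We have
$$\frac1{1+r\xi}=\frac{1-rY}{1+r\bar\xi},\qquad \frac\xi{1+r\xi}=\frac{\bar\xi+Y}{1+r\bar\xi}.$$
Hence $G=\int(1-rY)(Y-\bar Y)\,d(\mu+v)$, that is,
$$G=\int Y\,dv-r\int Y^2d(\mu+v)+\bar Y\Big(r\bar Y+r\int Y\,dv-|v|\Big). \tag{11}$$
Also,
$$(1+r\bar\xi)Y=(\xi-\bar\xi)-\frac{r(\xi-\bar\xi)^2}{1+r\xi}. \tag{12}$$
Define
$$D=\int(\xi-\bar\xi)^2d(\mu+v)+\Big|\int(\xi-\bar\xi)\,dv\Big|>0 .$$
Since $\bar\xi\le\alpha(1-\lambda)/\sigma\le1/\sigma-1$, both $\bar\xi$ and $|v|$ tend to zero. So does $D\le\bar\xi+2|v|$.

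For $\operatorname{Re}\zeta>1/2$ and $\xi\in[0,1]$, multiply $1+r\xi=1-\xi+\xi\zeta^2$ by $\bar\zeta/|\zeta|$ and take real parts. This gives
$$|1+r\xi|\ge(1-\xi+\xi|\zeta|^2)\frac{\operatorname{Re}\zeta}{|\zeta|}\ge\frac1{8|\zeta|}.$$
By (12), $|\bar Y|+|\int Y\,dv|\le CD|\zeta|^4$. Equation (11) now gives $|G|\le CD|\zeta|^{10}$. For fixed $\zeta$, its last term is $o(D)$.

Pass to a subsequence on which
$$D^{-1}(\xi-\bar\xi)^2\mu\to\chi_1,\qquad D^{-1}(\xi-\bar\xi)^2v\to\chi_2,\qquad D^{-1}\!\int(\xi-\bar\xi)\,dv\to\gamma,$$
the measures converging weakly on $[0,1]$. Then $|\gamma|+|\chi_1|+|\chi_2|=1$, and (11) and (12) give (7) pointwise. The bound on $G/D$ makes the convergence locally uniform. □

### 5.7 Proof of Theorem 7

For the lower bound, apply Theorem 4 with $b=2\cdot4^{-j}<1-\lambda$. Condition (6) holds whenever $\alpha\le x_k$.

For the upper bound, fix $k$ with $x_k<\alpha$, and suppose that $M(\lambda)\ge k+1$ along a sequence $\lambda\to1$. Then $\sigma\to1$ and $U\to1/\alpha$. By Lemma 6, $G_\infty$ has a zero at some $r\ge1$. In view of (7) and its normalization, this forces $\gamma>0$. Thus $G(0)>0$ eventually. By Lemma 6(a) and Hurwitz's theorem, $G_\infty$ has zeros
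$$0<r_1\le\dots\le r_{2k}\le1/\alpha-1 .$$
Apply Lemma 3 to these points. By (4) and $x_k<\alpha$, we have $\kappa_1<1$.

Let $\mathcal L$ be a nonzero real linear combination of the $2k$ evaluations at the $r_i$, using derivatives at repeated points. Then $\mathcal L[G_\infty]=\mathcal L[W]=0$. Put
$$P(\kappa)=-\mathcal L\Big[\frac r{(r+\kappa)^2}\Big]=-\int_0^\infty se^{-s\kappa}\,\mathcal L[re^{-sr}]\,ds .$$
We can choose $\mathcal L$ to satisfy the $2k-1$ linear conditions
$$P(\kappa_1)=0,\qquad P(\kappa_j)=P'(\kappa_j)=0\quad(2\le j\le k).$$
The nonzero exponential polynomial $\mathcal L[re^{-sr}]$ has at most $2k-1$ real zeros in $s$. A Laplace transform has no more real zeros in its domain of convergence than its integrand has sign changes (for both facts, see Pólya and Szegő, 1976, Part V, Chapter 1). So $P$ has no positive zeros beyond those imposed, and we may choose the sign of $\mathcal L$ so that $P\ge0$ on $[\kappa_1,\infty)$.

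Applying $\mathcal L$ to (3) gives $\mathcal L[1]=0$. Put $T(\kappa)=\mathcal L[1/(r+\kappa)]$. Then $\kappa T=-\mathcal L[r/(r+\kappa)]$ tends to zero at infinity, and $(\kappa T)'=-P$. For $\kappa\ge1$ it follows that
$$T=\frac1\kappa\int_\kappa^\infty P>0,\qquad T'=-\frac{P+T}\kappa<0. \tag{13}$$
With $\kappa=1/\xi$, the two kernels in (7), including their signs, are
$$-\frac{\kappa^2r}{(r+\kappa)^2}\qquad\text{and}\qquad\frac{\kappa^3}{(r+\kappa)^2}-\kappa .$$
Therefore
$$0=\mathcal L[G_\infty]=\int\kappa^2P(\kappa)\,d\chi_1-\int\kappa^3T'(\kappa)\,d\chi_2, \tag{14}$$
where the integrands are extended to $\xi=0$ by continuity. Both terms are nonnegative.

It follows that $\chi_2$ is concentrated at 0, and $\chi_1$ on $\{0,1/\kappa_2,\dots,1/\kappa_k\}$. By (7), $G_\infty$ is then a nonzero rational function whose numerator has degree at most $2k-1$. It cannot have $2k$ zeros. Taking the least $k$ with $x_k<\alpha$ completes the proof. □

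### 5.8 Proof of Theorem 8

*Lower bound.* If $\alpha\lambda/(1-\rho)<x_k$, then (6) holds with $1-b$ slightly larger than $\lambda$. Hence $M(\lambda)\ge k+1$. The asymptotics of Legendre zeros give $x_k\sim j_0^2/(4k^2)$ (Szegő, 1975, Theorem 8.1.2). This proves the lower bound.

*Upper bound.* Here $\sigma\to1$ and $U\sim1/(\alpha\lambda)\to\infty$. If the bound fails, Lemma 6(a) gives a fixed $\tau>j_0$ and a sequence along which $G$ has at least $\tau\sqrt U$ zeros with $\zeta\in[1,\sqrt U]$. We first show that these zeros force $G_\infty$ to decay exponentially.

The function $G/(D\zeta^{10})$ is holomorphic and bounded by $C$ on $\operatorname{Re}\zeta>1/2$. Dividing by the Blaschke factor of each zero $\zeta_i$ preserves this bound. For fixed $\zeta$, uniformly in $\zeta_i\in[1,\sqrt U]$,
$$\left|\frac{\zeta-\zeta_i}{\zeta+\zeta_i-1}\right|^2=1-\frac{(2\operatorname{Re}\zeta-1)(2\zeta_i-1)}{|\zeta+\zeta_i-1|^2}\le\exp\left\{-\frac{(2-o(1))(2\operatorname{Re}\zeta-1)}{\sqrt U}\right\}.$$
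Multiplying these bounds and passing to the limit gives
$$|G_\infty(\zeta^2-1)|\le C|\zeta|^{10}e^{-\tau(2\operatorname{Re}\zeta-1)}. \tag{15}$$

We now construct a functional that yields (14) again. Fix $\tau'\in(j_0,\tau)$. The first Dirichlet eigenvalue of the planar disc of radius $\tau'$ is $j_0^2/\tau'^2<1$. So there is a smooth radial function $\varphi\ge0$, compactly supported in that disc, with $\int|\nabla\varphi|^2<\int\varphi^2$.

The radial profile $Q$ of its Fourier transform is even, entire, real on the real line, and positive at 0. Integration by parts gives
$$|Q(w)|\le C_N(1+|w|)^{-N}e^{\tau'|\operatorname{Im}w|}\qquad\text{for every }N .$$
Plancherel's theorem gives $\int_0^\infty(\kappa-1)Q(\sqrt\kappa)^2d\kappa<0$.

Since $Q$ has countably many zeros, we can choose $\vartheta\in(0,1)$ so that $Q(w)$ and $Q(\vartheta w)$ have no common zero. Define the entire functions
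$$P(\kappa)=(\kappa-1)Q(\sqrt\kappa)^2+\epsilon\{Q(\sqrt\kappa)^2+Q(\vartheta\sqrt\kappa)^2\},\qquad T(\kappa)=-\frac1\kappa\int_0^\kappa P,$$
where $\epsilon>0$ is chosen so that $\int_0^\infty P=0$. Then $P>0$ on $[1,\infty)$, $(\kappa T)'=-P$, and (13) holds.

For $\operatorname{Re}w\ge0$, Cauchy's theorem gives $w^2T(w^2)=\int2sP(s^2)\,ds$ along the horizontal ray from $w$ to the right. Hence $|T(w^2)|\le C_N(1+|w|)^{-N}e^{2\tau'|\operatorname{Im}w|}$. One square root of $\zeta^2-1$ lies within distance 1 of $\zeta$, so for $\operatorname{Re}\zeta\ge0$,
$$|T(1-\zeta^2)|\le C_N(1+|\zeta|)^{-N}e^{2\tau'\operatorname{Re}\zeta}. \tag{16}$$

Define
$$\mathcal L[H]=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=1}T(-r)H(r)\,dr,\qquad r=\zeta^2-1,$$
with the line oriented upward. By (15) and (16), the line can be moved to $\operatorname{Re}\zeta\to\infty$ when $H=G_\infty$. Since $\tau'<\tau$, this gives $\mathcal L[G_\infty]=0$.

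In the $r$-plane, the contour is a parabola around the negative axis, and (16) allows it to be closed on the left. Thus $\mathcal L$ annihilates polynomials, and for $\kappa\ge1$,
$$\mathcal L\Big[\frac1{r+\kappa}\Big]=T(\kappa),\qquad \mathcal L\Big[\frac1{(r+\kappa)^2}\Big]=-T'(\kappa),\qquad \mathcal L\Big[\frac{-r}{(r+\kappa)^2}\Big]=P(\kappa).$$
The kernels in (7) are polynomially bounded on the contour, uniformly in $\xi$. Fubini's theorem therefore gives (14).

This time both $P$ and $-T'$ are strictly positive on $[1,\infty)$, so both measures are concentrated at $\xi=0$. Hence $G_\infty=\gamma-(|\chi_1|+2|\chi_2|)r$. By (15) this polynomial is zero, contradicting $|\gamma|+|\chi_1|+|\chi_2|=1$. □

In the threshold model with $a$ fixed and $p\to0$, Mills' ratio gives $\alpha\sim2ap\log(1/p)$. Two liabilities with correlation $a$ both exceed $z$ only if their sum exceeds $2z$, an event of probability $o(p)$. Thus $\rho\to0$, and the formula in Section 2.5 follows.

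### 5.9 Verification of the example

For the threshold model, the standard formula for bivariate normal orthant probabilities gives
$$\psi(x)=\frac1{2\pi p(1-p)}\int_0^{ax}\frac{e^{-z^2/(1+s)}}{\sqrt{1-s^2}}\,ds .$$
With $z=3$ and $a=0.9$, we obtain $\alpha':=\psi(0.01)/0.01\in[0.013,0.015]$ and $\rho\in[0.44,0.46]$.

The large group has eigenvalue 100.99 once and 0.99 with multiplicity 9,999, and $w=1+\alpha'(d-1)$. The twins have eigenvalues 0 and 2, ten times each, and $w=1+\rho(d-1)$. Let $A_l$ and $B_l$ be the sums of $\{(d-1)/(1-h+hd)\}^l$ over the group and over the twins, respectively. By (1), $F'(h)$ is a positive multiple of
$$(\alpha'-h)A_2+(\rho-h)B_2-\frac{\{(\alpha'-h)A_1+(\rho-h)B_1\}(A_1+B_1)}{10020}.$$
At $h=0,\ 0.05,\ 0.25,\ 0.5$, this expression is approximately $146,\ -2.0,\ 1.4,\ -4.0$. It is affine in $(\alpha',\rho)$ and keeps these signs throughout the stated intervals. Proposition 1 with $\bar h=1/2$ gives the two modes. □
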